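# MEAN-FIELD PREDICTORS AFTER TRAINING: SHARP SAMPLING COMPLEXITY, UNIFORMLY OVER NEURAL AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Park & Kong (2026) bound the squared 2-Wasserstein error of $N$ sampled graphon predictors at one time and for one fixed neural agent. We prove an exponential concentration inequality that holds simultaneously for all times and all admissible agents. An agent may be merely measurable in time, may read the population, and may be chosen after seeing the data and the Brownian paths. The discontinuous interaction $(x-y)/|x-y|$ is covered without separation or dissipativity assumptions. For $d\ge5$, the uniform error has order $N^{-2/d}$ over Lipschitz agents that ignore the label, which is the rate of independent sampling. Over Lipschitz agents that read the label, it has order $N^{-2/(d+1)}$. Both rates are sharp, and so is the tail exponent.

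## 1 INTRODUCTION

Mean-field predictors forecast a sequence by averaging a continuum of controlled diffusions that interact through a graphon. Only $N$ of them can be simulated. For a fixed agent, Proposition 4.1 of Park & Kong (2026) compares the empirical law $\nu^N_t$ with its limit $\hat\mu_t$. For large $N$, their bound takes the form

$$\sup_{t\le T}\mathbb P\big[\mathcal W_2^2(\nu_t^N,\hat\mu_t)\ge\varepsilon\big]\lesssim \frac{e^{-cN\varepsilon^2}}{\varepsilon^2}+\frac1{\varepsilon\sqrt N}+\frac{e^{-N\varepsilon}}N. \tag{1}$$

Their proof uses dissipativity, an almost sure bound on inverse distances, and the condition $N\gtrsim\varepsilon^{-16}$.

Sharper inequalities are known for other systems with fixed coefficients (Section 4). Like (1), they do not cover an agent fitted to the sample on which it is evaluated. This leads to our question: *how many predictors are needed when the agent may be any function of the sample?* There are two contributions.

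- We move the supremum over time inside the probability, add a supremum over agents, remove the polynomial term from (1), and control every individual predictor as well.
- We prove matching lower bounds, up to a logarithm in one critical case. For $d\ge5$, arbitrary dependence on time and Lipschitz dependence on the population leave the rate unchanged, while dependence on the label costs exactly one dimension.

**Problem Setup.** Let $d\ge2$ and let $\mathbb O$ be a compact interval of labels. Predictor $i$ receives the input $\omega_i=(u_i,y_i,w_i)$: a label, an observation in $\mathbb R^d$, and a noise path $w_i=\int_0^\cdot\sigma_t\,dB_i(t)$. The pairs $(u_i,y_i)$ and the Brownian motions $B_i$ are all independent. Put

$$P_N=\frac1N\sum_i\delta_{\omega_i},\qquad P=\frac1N\sum_i\mathrm{Law}(\omega_i).$$

The main case is i.i.d. sampling from $p(u,y)$. Stratified and deterministic designs are also allowed, with the mean-field system built on the averaged law $P$.

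## 2 MEAN-FIELD PREDICTORS WITH TRAINED AGENTS

Fix an interaction kernel $\psi$ and a class $\mathcal F$ of pairs $f=(b,W)$, each consisting of a drift $b(u,x)$ and a state-dependent graphon $W(u,v,x)$. Write

$$\Phi_f(u,x;v,\xi)=b(u,x)+W(u,v,x)\,\psi(x,\xi).$$

The assumptions are listed in Section A.3. They involve a constant $M$ and an exponent $\gamma\ge\max(d,3)$ for the metric entropy of $\mathcal F$.

**Definition 2.1.** *(Admissible Agents) The set $\mathbb A$ consists of all maps $\alpha:[0,T]\times\mathcal P_2(\mathbb R^d)\to\mathcal F$ that are jointly Borel in $(t,m,u,v,x)$ and satisfy $\|\alpha(t,m)-\alpha(t,m')\|_\infty\le M\,\mathcal W_2(m,m')$.*

**Definition 2.2.** *(Mean-field Predictors) For $\alpha\in\mathbb A$, let $X^\alpha$ be the adapted process that solves, for every input $\omega=(u,y,w)$,*

$$X^\alpha_t=y+w_t+\int_0^t\!\!\int\Phi_{\alpha(s,\hat\mu^\alpha_s)}(u,X_s^\alpha;v,\xi)\,\mu_s^\alpha(dv,d\xi)\,ds, \tag{2}$$

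*where $\mu^\alpha_s$ and $\hat\mu^\alpha_s$ are the laws of $(u,X^\alpha_s)$ and $X^\alpha_s$ under $P$.*

Lemma A.2 gives existence and uniqueness. When $\alpha$ is chosen from the sample, $\hat\mu^\alpha$ describes what that agent does on fresh inputs.

**Definition 2.3.** *(Sampled Predictors) Let $\delta\ge0$. Continuous paths $X_1,\dots,X_N$ form a $\delta$-solution for $\alpha$ if there are Borel paths $Y_i$ with $\sup_{i,s}|Y_i(s)-X_i(s)|\le\delta$ such that*

$$X_i(t)=y_i+w_i(t)+\int_0^t\frac1N\sum_j\Phi_{\alpha(s,\tilde\nu_s)}\big(u_i,Y_i(s);u_j,Y_j(s)\big)\,ds, \tag{3}$$

*where $\tilde\nu_s=\frac1N\sum_j\delta_{Y_j(s)}$. We set $\nu^N_t=\frac1N\sum_i\delta_{X_i(t)}$.*

Exact solutions have $\delta=0$. The Euler–Maruyama scheme on any grid is a $\delta$-solution for the agent frozen at the grid times, with $\delta$ the largest displacement within a step. We require neither adaptedness nor uniqueness in (3).

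Two examples will be used. In both, $W=\sum_{l\le L}a_l(u,x)\varphi_l(u,v)$ with fixed Lipschitz modes $\varphi_l$. This form includes the exponential and cosinusoidal graphons of Park & Kong.

*(A) Label-aware agents.* Fix $M_0\ge1$. The class $\mathcal F_1$ allows all $b,a_l$ that are $M_0$-Lipschitz in $(u,x)$ and satisfy $|b(u,0)|,|a_l|\le M_0$.

*(B) Label-blind agents.* The class $\mathcal F_0\subset\mathcal F_1$ allows only those $b,a_l$ that do not depend on $u$.

The class $\mathcal F_\iota$ satisfies our assumptions with $\gamma=\max(d+\iota,3)$. The feedback controls in Park & Kong's theory are label-blind, whereas their implemented network reads the label.

## 3 SAMPLING TRAINED PREDICTORS

Define

$$r_N=\begin{cases}N^{-1/2},&\gamma<4,\\ N^{-1/2}\log(eN),&\gamma=4,\\ N^{-2/\gamma},&\gamma>4.\end{cases}$$

**Proposition 3.1.** *(Uniform Sampling Complexity) Assume (A1)–(A3). There are $C,c>0$, depending only on $d,\gamma,M,T$, with the following property. For every $N\ge1$ and $\varepsilon\ge r_N$, there is an event of probability at least $1-Ce^{-cN\min(\varepsilon,\varepsilon^2)}$ on which*

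$$\sup_{t\le T}\mathcal W_2^2(\nu^N_t,\hat\mu^\alpha_t)+\max_{i\le N}\sup_{t\le T}|X_i(t)-X^\alpha_t(\omega_i)|^2\le C(\varepsilon+\delta^2) \tag{4}$$

*holds simultaneously for all $\alpha\in\mathbb A$, all $\delta\ge0$ and all $\delta$-solutions for $\alpha$.*

Since $e^{-cN\min(\varepsilon,\varepsilon^2)}\le C/(\varepsilon\sqrt N)$, this implies (1) for $\varepsilon\ge Cr_N$.

A union bound over agents does not give (4). Measurable time dependence leaves $\mathbb A$ without finite nets in the supremum norm. Even for time-independent agents, balancing a net of size $\exp(C\varepsilon^{-\gamma/2})$ against the tail $e^{-cN\varepsilon^2}$ only reaches $\varepsilon\asymp N^{-2/(\gamma+4)}$.

**Proposition 3.2.** *(Sharpness) Assume (A1)–(A3).*

1. *For every agent and every probability measure $\nu$ with at most $N$ support points, $\mathcal W_2^2(\nu,\hat\mu_T^\alpha)\ge cN^{-2/d}$.*
2. *Let $\mathcal F=\mathcal F_1$, and suppose that the label has a density bounded by $M$ under $P$. For every realization of the inputs, there are an agent and an exact solution with $\mathcal W_2^2(\nu_T^N,\hat\mu^\alpha_T)\ge cN^{-2/(d+1)}$.*
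3. *For i.i.d. observations that are uniform on $\{0,\mathbf e_1\}$, we have $\mathbb P[\mathcal W_2^2(\nu_0^N,\hat\mu_0)\ge\varepsilon]\ge ce^{-CN\varepsilon^2}$ for $\varepsilon\le1/8$. For i.i.d. standard Gaussian observations, this probability is at least $ce^{-CN\varepsilon}$ for every $\varepsilon>0$.*

Thus the order $r_N$ is optimal for $\mathcal F_0$ and $\mathcal F_1$, apart from the logarithm at $\gamma=4$. Both regimes of the tail are also optimal under our assumptions. Part 1 shows that (1) itself needs a dimension-dependent threshold: for $d\ge5$ its right-hand side tends to zero at $\varepsilon=cN^{-2/d}$, where the probability equals one.

**Consequence for Training.** For a target $y^*\in L^2([0,T];\mathbb R^d)$, let

$$\mathcal J(\alpha)=\int_0^T\Big|\int x\,d\hat\mu_t^\alpha-y^*_t\Big|^2dt.$$

Select one $\delta$-solution for each agent in some $\mathbb A'\subset\mathbb A$, and define $\mathcal J_N$ with $\nu_t^N$ in place of $\hat\mu_t^\alpha$. The triangle inequality gives $|\mathcal J_N^{1/2}-\mathcal J^{1/2}|\le\sqrt T\sup_t\mathcal W_2(\nu^N_t,\hat\mu^\alpha_t)$. On the event of Proposition 3.1, every minimizer $\hat\alpha$ of $\mathcal J_N$ therefore satisfies

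$$\mathcal J(\hat\alpha)^{1/2}\le\inf_{\mathbb A'}\mathcal J^{1/2}+C(\sqrt\varepsilon+\delta).$$

## 4 RELATED WORK

**Concentration with Fixed Coefficients.** Fournier & Guillin (2015) established the rates for independent samples. Bolley et al. (2007) and Delarue et al. (2020) treated regular mean-field interactions. For graphon systems with Lipschitz kernels, Bayraktar & Wu (2023) proved $\mathcal W_1$ bounds, including on infinite horizons. Bayraktar & Kim (2022) treated sparse graphs and $\mathcal W_2$. Under an additional transport inequality for the initial laws, they obtain the stronger tail $e^{-cN\varepsilon}$ for large $N$. Jackson & Zitridis (2024) recovered the Fournier–Guillin bounds at a fixed time for exchangeable systems with singular kernels on the torus. These are the closest results to Proposition 3.1, and all of them fix the coefficients before sampling.

**Learned and Controlled Dynamics.** Reppen & Soner (2023) studied how trained feedback controls learn to anticipate their sample. Marion (2023) and Hanson & Raginsky (2024) proved generalization bounds for non-interacting neural ODEs. Munoz (2026) determined the optimal convergence rate for value functions in mean-field control with Wasserstein-Lipschitz costs. Our result instead compares the two systems under the same, possibly anticipating, feedback.

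**Origins of the Techniques.** Lemma A.1 is a form of PAC-Bayesian chaining (Audibert & Bousquet, 2007). Lemma A.3 applies Maurey's empirical method (Pisier, 1981) to a flow, with a multilevel allocation as in Giles (2008). Zhang (2023) used Poisson approximations of McKean–Vlasov dynamics for simulation. Lemma A.4 rests on Ilmanen's insertion lemma (see Bernard, 2010) and is related to the Wasserstein–Zolotarev comparison of Bołbotowski & Bouchitté (2025). Chaining over transport potentials appears in Chizat et al. (2020), and negative offset terms in Liang et al. (2015). The one-sided treatment of the singular kernel follows Hauray (2009). The distance function in our lower bound goes back to Dudley (1969).

## 5 CONCLUSION

The sampling error of mean-field predictors concentrates exponentially and uniformly over trained agents, at a rate governed by the entropy of a single time slice. The result concerns finite horizons and nondegenerate, uncontrolled noise. It does not address whether a particular training algorithm converges.

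# A APPENDIX

## A.1 NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $\Omega$ | Inputs $(u,y,w)$ with $w_0=0$ and finite $1/3$-Hölder seminorm $[w]$ |
| $QF$ | The integral $\int F\,dQ$ |
| $\bar P$ | $P_N+P$ |
| $\bar\nu^\alpha_t$ | $\frac1N\sum_i\delta_{X_t^\alpha(\omega_i)}$ |
| $\mathsf B_R$ | Closed ball of radius $R$ about the origin of $\mathbb R^d$ |
| $\ell_k$ | $2^{-k}$ |
| $\kappa_t$ | $(T/t)^{7/8}$, which is decreasing, integrable and at least $1$ |
| $C,c$ | Positive constants depending only on $d,\gamma,M,T$ |

## A.2 MATHEMATICAL BACKGROUNDS

**Metric Entropy.** We use the Kolmogorov–Tikhomirov theorem (van der Vaart & Wellner, 1996, Theorem 2.7.1). On a bounded convex domain in $\mathbb R^n$, a bounded subset of $C^{0,1}$ has $\ell$-nets in the supremum norm of log-cardinality $O(\ell^{-n})$. For a bounded subset of $C^{1,1}$, the bound is $O(\ell^{-n/2})$.

**Randomized Chaining.** Let $\chi(s)=\min(|s|,s^2)$.

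**Lemma A.1.** *Let $z>0$.*

*(a) Fix a probability space $(S,\pi)$, a bounded measurable $\Delta:S\times\Omega\to\mathbb R$, and $\lambda>0$. With probability at least $1-e^{-z}$, every probability measure $\rho$ on $S$ satisfies*

$$(P_N-P)\mathbb E_\rho\Delta\le\frac{\bar P\,\mathbb E_\rho\chi(\lambda\Delta)}\lambda+\frac{\mathrm{KL}(\rho\|\pi)+z}{N\lambda}.$$

*(b) Fix probability spaces $(S_k,\pi_k)$ and bounded measurable $F_k:S_k\times\Omega\to\mathbb R$ for $0\le k\le K$, with $F_0=0$. Fix $\lambda_k>0$ and put $\Delta_k=F_k-F_{k-1}$. With probability at least $1-e^{-z}$, every $\rho=\bigotimes_k\rho_k$ and every bounded measurable $F:\Omega\to\mathbb R$ satisfy*

$$(P_N-P)F\le\sum_{k=1}^K\left[\frac{\bar P\,\mathbb E_\rho\chi(\lambda_k\Delta_k)}{\lambda_k}+\frac{\mathrm{KL}_k+\mathrm{KL}_{k-1}+z+k}{N\lambda_k}\right]+\bar P\,\mathbb E_\rho|F_K-F|,$$

*where $\mathrm{KL}_k=\mathrm{KL}(\rho_k\|\pi_k)$.*

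*Proof.* For $s\ge0$ we have $s-\chi(s)\le\log(1+s)$, and for $s\le0$ we have $e^s\le1+s+\chi(s)$. Hence $e^{s-\chi(s)}\le1+s+\chi(s)$ for all $s$. By independence,

$$\Xi=N\big[\lambda(P_N-P)\Delta-\bar P\chi(\lambda\Delta)\big]$$

satisfies $\mathbb Ee^\Xi\le1$ at each point of $S$. Fubini's theorem and Markov's inequality give $\int e^\Xi d\pi\le e^z$ with probability at least $1-e^{-z}$. The inequality $\mathbb E_\rho\Xi\le\mathrm{KL}(\rho\|\pi)+\log\int e^\Xi d\pi$ proves (a). For (b), apply (a) on $S_k\times S_{k-1}$ with $z+k$ in place of $z$, and sum over $k$. $\square$

To *append* a finite set to $S_k$ means to take the product with it, using the uniform law in $\pi_k$ and a Dirac mass in $\rho_k$. This adds the log-cardinality of the set to $\mathrm{KL}_k$.

## A.3 ASSUMPTIONS

Fix $M\ge2$ and $\gamma\ge\max(d,3)$.

1. **(A1)** The scalar $\sigma_t\in[M^{-1},M]$ is deterministic and Borel, and $Pe^{|y|^2/M}\le M$.

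2. **(A2)** The kernel is Borel, $|\psi|\le1$, and for $x\ne\xi$,
$$|\psi(x,\xi)-\psi(x',\xi')|\le M\,\frac{|x-x'|+|\xi-\xi'|}{|x-\xi|\wedge1}. \tag{5}$$

3. **(A3)** Each $(b,W)\in\mathcal F$ is Borel and $M$-Lipschitz in $x$, with $|b(u,0)|,|W|\le M$. For all $R\ge1$ and $\ell\in(0,1]$, the following nets exist within their respective classes and have log-cardinality at most $M\ell^{-\gamma}$:
   - an $R\ell$-net of $\mathcal F$ for the seminorm $\|f\|_R=\sup_{u,v,|x|\le R}(|b|+|W|)$;
   - an $\ell$-net of $\mathcal H=\{W(u,\cdot,x):(b,W)\in\mathcal F,\ u\in\mathbb O,\ x\in\mathbb R^d\}$ for the supremum norm.

Condition (A2) holds for $M$-Lipschitz kernels bounded by one. It also holds for $(x-\xi)/|x-\xi|$, set to zero on the diagonal, because $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$.

For $\mathcal F_\iota$, the rescaled functions $R^{-1}(b,a_l)(u,Rx)$ form a bounded Lipschitz family in $d+\iota$ variables, and $\mathcal H$ is a bounded Lipschitz family in one variable. The entropy theorem gives (A3) with $\gamma=\max(d+\iota,3)$ and a suitable $M$.

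## A.4 PROOFS

### A.4.1 The Mean-field Flow

Call a process on $\Omega$ *tame* if, for every input, $X_t=y+w_t+\int_0^t\beta_s\,ds$ with $\beta$ progressively measurable and $|\beta_s|\le2M(1+|X_s|)$. Every adapted solution of (2) is tame.

Let $R(\omega)$ be the least power of two that is at least $C_0(1+|y|+[w])$. By Grönwall's inequality, we can fix $C_0\ge1$ so that every tame process satisfies

$$|X_t|\le R(\omega),\qquad|\beta_t|\le R(\omega),\qquad|X_t-X_s|\le R(\omega)|t-s|^{1/3}. \tag{6}$$

Fernique's theorem and (A1) give $Pe^{cR^2}\le C$. For a fixed function $0\le U\le R^2$ and small $\lambda>0$, the AM–GM inequality yields

$$\prod_i\mathbb Ee^{\lambda U(\omega_i)}\le(Pe^{\lambda U})^N\le e^{N(\lambda PU+C\lambda^2)}.$$

Consequently,

$$\mathbb P[(P_N-P)U>\varepsilon]\le e^{-cN\min(\varepsilon,\varepsilon^2)}. \tag{7}$$

Let $\mu^0_t$ denote the law of $(u,y+w_t)$ under $P$.

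**Lemma A.2.** *For a tame process $X$, $t\in(0,T]$ and $x\in\mathbb R^d$, put $D=(|x-X_t|\wedge1)/R^2$. Then*

$$PD^{-7/4}\le C\kappa_t,\qquad \mathrm{KL}\big(\mathrm{Law}(u,X_t)\,\|\,\mu_t^0\big)\le C. \tag{8}$$

*For every $\alpha\in\mathbb A$, equation (2) has a unique adapted solution. Its drift $V^\alpha(t,u,x)$ is $C\kappa_t$-Lipschitz in $x$.*

*Proof.* **1. Estimation of the Marginals.** The Girsanov entropy bound is $\frac12P\int_0^t|\beta_s/\sigma_s|^2ds\le C$, which proves the second estimate.

For the first, let $\tau=t\wedge\tau_0$, and let $\mathcal E$ be the stochastic exponential of $-\int_{t-\tau}^t\sigma_s^{-1}\beta_s\cdot dB_s$. The quadratic variation is at most $M^2\tau_0R^2$. For a small constant $\tau_0$, Novikov's condition therefore holds, and Cauchy–Schwarz gives $P\mathcal E^{-18}\le(Pe^{C\tau_0R^2})^{1/2}\le C$.

Under $\mathcal E\,dP$, the increment $X_t-X_{t-\tau}$ is an isotropic Gaussian, independent of the past, with coordinate variance at least $\tau/M^2$. Since $35/18<2\le d$, Hölder's inequality gives

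$$PD^{-7/4}\le\Big(P\big[\mathcal E\,(|x-X_t|\wedge1)^{-35/18}\big]\Big)^{9/10}\Big(P\big[\mathcal E^{-9}R^{35}\big]\Big)^{1/10}\le C\tau^{-7/8}\le C\kappa_t.$$

**2. Construction of the Solution.** For tame $X$, let $V^X$ be the drift in (2) computed from the laws of $X$. By (5), (8) and Definition 2.1, any two tame processes satisfy

$$|V^X(t,u,x)-V^{X'}(t,u,x')|\le C\kappa_t\Big(|x-x'|+\sup_\omega|X_t-X_t'|\Big). \tag{9}$$

They also satisfy $\|V^X-V^{X'}\|_\infty\le C$, because their second moments are bounded.

Start from $X^{(0)}=y+w$, and let $X^{(n+1)}$ solve the pathwise equation with drift $V^{X^{(n)}}$. These processes are well defined and tame. Put $\vartheta_n(t)=\sup_\omega|X_t^{(n+1)}-X^{(n)}_t|$. Grönwall's inequality gives

$$\vartheta_1\le C,\qquad \vartheta_n(t)\le C\int_0^t\kappa_s\vartheta_{n-1}(s)\,ds\quad(n\ge2).$$

Thus $\vartheta_n\le C^n/(n-1)!$. By (9) the drifts converge as well, so the limit is tame and solves (2). The same two inequalities give uniqueness, and (9) gives the Lipschitz bound. $\square$

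### A.4.2 Poisson Coding of Agents

The next lemma describes a flow at accuracy $\ell$ using information of order $\ell^{-\gamma}$, however the agent depends on time. Its error bound holds for each input separately, so it can later be integrated against $P_N$ and against singular weights.

**Lemma A.3.** *For each $R\ge1$ and $k\ge1$, there are a probability space $(S,\pi)$ and a measurable map $Z:S\times\Omega\to\mathsf B_R$ with the following property. For every $\alpha\in\mathbb A$ and $t\le T$, some probability measure $\rho$ on $S$ satisfies*

$$\mathrm{KL}(\rho\|\pi)\le C2^{k\gamma},\qquad \sup_{\omega:\,R(\omega)\le R}\|Z(\cdot,\omega)-X_t^\alpha(\omega)\|_{L^4(\rho)}\le CR\ell_k.$$

*Proof.* **1. Construction of the Code.** For $0\le l\le k$, let $\mathcal N_l$ be the $R\ell_l$-net of $\mathcal F$ from (A3). Put $\mathcal N_{-1}=\{0\}$ and $n_l=2^{5(k-l)/2}$.

Under $\pi$, take independent Poisson processes indexed by $l$. The $l$-th has points $(s,f,f',v,\xi)$ and intensity

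$$n_l\,ds\otimes\mathrm{Unif}(\mathcal N_l\times\mathcal N_{l-1})\otimes\mu^0_s(dv,d\xi),\qquad s\in[0,T].$$

Append the time grid $\{0,T8^{-k},\dots,T\}$, and call the selected grid point $t'$. Let $\Pi$ be the projection onto $\mathsf B_R$. Define $Z=\Pi\tilde X_{t'}$ through the finite recursion

$$\tilde X_r=y+w_r+\sum_{l=0}^k\frac1{n_l}\sum_{\substack{\text{points of process }l\\ \text{with }s\le r}}\Phi_{f-f'}(u,\Pi\tilde X_{s-};v,\xi).$$

Nothing so far depends on $\alpha$ or $t$.

**2. Estimation of the Information.** Given $\alpha$, let $f_l^s$ be the first element of $\mathcal N_l$ within $R\ell_l$ of $\alpha(s,\hat\mu_s^\alpha)$, and put $f^s_{-1}=0$. This choice is Lebesgue measurable in $s$, because the times at which a given element is too far form the projection of a Borel set.

Under $\rho$, let the Poisson processes be independent with intensities

$$n_l\,ds\otimes\delta_{(f_l^s,f^s_{l-1})}\otimes\mu^\alpha_s,$$

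and let $t'$ be a grid point nearest to $t$.

For finite intensities $\Lambda,\Lambda'$ of equal mass, the relative entropy of the Poisson laws is $\int\log(d\Lambda/d\Lambda')\,d\Lambda$. Using (8), (A3) and $\gamma>5/2$, we obtain

$$\mathrm{KL}(\rho\|\pi)\le Ck+C\sum_{l=0}^k2^{5(k-l)/2}\,2^{l\gamma}\le C2^{k\gamma}.$$

**3. Estimation of the Error.** Fix $\omega$ with $R(\omega)\le R$. Since $\Phi_f$ is linear in $f$, the compensators under $\rho$ telescope:

$$\tilde X_r=y+w_r+\int_0^r\!\!\int\Phi_{f_k^s}(u,\Pi\tilde X_s;v,\xi)\,\mu^\alpha_s(dv,d\xi)\,ds+\sum_{l=0}^k\mathcal M^l_r.$$

Here $\mathcal M^l$ is a purely discontinuous martingale. Its jumps are bounded by $CR\ell_l/n_l$, and their number is at most a Poisson variable of mean $Tn_l$. Since $n_l\ge1$, the Burkholder–Davis–Gundy inequality gives

$$\sum_l\Big\|\sup_r|\mathcal M_r^l|\Big\|_{L^4(\rho)}\le CR\sum_l\ell_ln_l^{-1/2}=CR\ell_k\sum_l2^{-(k-l)/4}\le CR\ell_k.$$

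The drift of $\tilde X$ differs from $V^\alpha(s,u,\Pi\tilde X_s)$ by at most $R\ell_k$. Also $|\Pi\tilde X_s-X_s^\alpha|\le|\tilde X_s-X_s^\alpha|$, since $X^\alpha_s\in\mathsf B_R$. Lemma A.2 and Grönwall's inequality now bound $\sup_r|\tilde X_r-X_r^\alpha|$ by $CR\ell_k$ in $L^4(\rho)$. Finally, $|X^\alpha_t-X^\alpha_{t'}|\le CR\ell_k$ by (6). $\square$

### A.4.3 Uniform Transport Error

Displacing the particles by $\ell$ changes the average of a test function at first order in $\ell$. The negative term in the next lemma absorbs this change and leaves an error of order $\ell^2$.

**Lemma A.4.** *For $\nu,\mu\in\mathcal P_2(\mathbb R^d)$,*

$$\mathcal W_2^2(\nu,\mu)\le\sup_{g(0)=0,\ \mathrm{Lip}(\nabla g)\le4}\Big\{(\nu-\mu)g-\tfrac1{16}(\nu+\mu)|\nabla g|^2\Big\}.$$

*Proof.* By Kantorovich duality, it suffices to bound $\nu\phi_0-\mu\phi_1$ for bounded continuous functions with $\phi_0(x)-\phi_1(y)\le|x-y|^2$. For such a pair,

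$$g_-(z):=\sup_x\{\phi_0(x)-2|x-z|^2\}\le g_+(z):=\inf_y\{\phi_1(y)+2|y-z|^2\}.$$

Define $g$ by letting $g+2|\cdot|^2$ be the convex envelope of $g_++2|\cdot|^2$. Since $g_-+2|\cdot|^2$ is convex, we have $g_-\le g\le g_+$.

The centered second differences of $g_++2|\cdot|^2$ with increment $h$ are at most $8|h|^2$. The envelope inherits this bound, as one sees by translating each convex combination by $\pm h$. Its second differences are also nonnegative. Hence those of $g$ lie in $[-4|h|^2,4|h|^2]$, and $\nabla g$ is $4$-Lipschitz.

For every $h$, it follows that

$$\phi_0(x)\le g(x+h)+2|h|^2\le g(x)+\nabla g(x)\cdot h+4|h|^2.$$

Minimizing over $h$ gives $\phi_0\le g-|\nabla g|^2/16$. In the same way, $\phi_1\ge g+|\nabla g|^2/16$. Integrate these inequalities and subtract $g(0)$ from $g$. $\square$

**Proposition A.5.** *For $\varepsilon\ge r_N$, with probability at least $1-Ce^{-cN\min(\varepsilon,\varepsilon^2)}$,*

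$$\sup_{\alpha\in\mathbb A}\sup_{t\le T}\mathcal W_2^2(\bar\nu_t^\alpha,\hat\mu^\alpha_t)\le C\varepsilon.$$

*Proof.* **1. Reduction of the Test Functions.** The left-hand side is at most $2\bar PR^2$, so (7) settles the case $\varepsilon\ge1$.

Let $\varepsilon<1$. By (7), we may work on the event $\bar PR^2\le C$. On this event, the expression in Lemma A.4 is at most $C(1+|\nabla g(0)|)-c|\nabla g(0)|^2$. We may therefore restrict the supremum to

$$\mathcal G=\{g:\ g(0)=0,\ |\nabla g(0)|\le C,\ \mathrm{Lip}(\nabla g)\le4\}.$$

By rescaling and the entropy theorem, $\mathcal G$ has an $(R\ell_k)^2$-net on $\mathsf B_R$ of log-cardinality at most $C2^{kd}\le C2^{k\gamma}$, for every $R\ge1$.

**2. Chaining on One Shell.** Fix $j\ge0$. In this step, $R=2^j$ and $\mathbf 1_j$ is the indicator of $\{R(\omega)=2^j\}$. Put $H_k=2^{k\gamma}/N+\varepsilon^2$. Let $K\ge0$ be the largest integer with

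$$R^3\sum_{k=1}^K\sqrt{H_k}\le1.$$

Then $2^{K\gamma}\le N$, and the definition of $r_N$ gives

$$\sum_{k=1}^{K+1}\ell_k^2\sqrt{H_k}\le\varepsilon+N^{-1/2}\sum_{k=1}^{K+1}2^{k(\gamma/2-2)}\le C\varepsilon. \tag{10}$$

By maximality of $K$, we have $\ell_{K+1}^2\le R^3\sum_{k=1}^{K+1}\ell_k^2\sqrt{H_k}$. Hence

$$\ell_K^2\le C\min(1,R^3\varepsilon). \tag{11}$$

For $k\ge1$, take the code $Z_k$ of Lemma A.3 and append the net from Step 1. Given $(\alpha,t,g)$, let $g_k$ be a net element approximating $g$, and set

$$F=g(X_t^\alpha)\mathbf 1_j,\qquad F_k=g_k(Z_k)\mathbf 1_j,\qquad F_0=0,\qquad G=|\nabla g(X^\alpha_t)|.$$

We have $|g(z)-g(X_t^\alpha)|\le G|z-X_t^\alpha|+2|z-X_t^\alpha|^2$. Applying this at $z=Z_k$, or at $z=0$ when $k=0$, gives

$$\mathbb E_\rho|F_k-F|^2\le C(R\ell_k)^2\big(G^2+(R\ell_k)^2\big)\mathbf 1_j.$$

Apply Lemma A.1(b) with $z=N\varepsilon^2+j$ and $\lambda_k=\theta R^3\sqrt{H_k}/(R\ell_k)^2$, where $\theta$ is a small constant. Use $\chi(s)\le s^2$ and

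$$\mathrm{KL}_k+\mathrm{KL}_{k-1}+z+k\le C(1+j)NH_k.$$

Outside an event of probability $e^{-N\varepsilon^2-j}$, all $(\alpha,t,g)$ then satisfy

$$\begin{aligned}(P_N-P)F\le{}& C\theta R^3\sum_{k=1}^K\sqrt{H_k}\;\bar P\big[(G^2+R^2\ell_k^2)\mathbf 1_j\big]+\frac{C(1+j)}{\theta R}\sum_{k=1}^K\ell_k^2\sqrt{H_k}\\&+C\bar P\big[(R\ell_KG+R^2\ell_K^2)\mathbf 1_j\big].\end{aligned}$$

Choose $\theta$ so that $C\theta\le1/32$, and use $CR\ell_KG\le G^2/32+C'R^2\ell_K^2$. The choice of $K$, together with (10) and (11), yields

$$(P_N-P)F-\tfrac1{16}\bar P[G^2\mathbf 1_j]\le C(1+j)2^{-j}\varepsilon+C\bar P[U\mathbf 1_j],$$

where $U(\omega)=R(\omega)^2\min(1,R(\omega)^3\varepsilon)$.

**3. Summation over Shells.** The exceptional probabilities sum to at most $2e^{-N\varepsilon^2}$. Summing the last inequality over $j$ and applying Lemma A.4 bounds every $\mathcal W_2^2(\bar\nu_t^\alpha,\hat\mu_t^\alpha)$ by $C\varepsilon+C\bar PU$. Finally, $PU\le\varepsilon PR^5\le C\varepsilon$, and (7) controls $(P_N-P)U$. $\square$

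### A.4.4 The Discontinuous Interaction

An agent that knows the noise can steer particles toward the discontinuity of $\psi$. We first bound how many particles it can bring there, and then bound the fluctuation of the force.

**Lemma A.6.** *Fix $t\in(0,T]$, $x\in\mathbb R^d$ and $\eta\in[N^{-1/\gamma},1]$. Write $D=(|x-X_t^\alpha|\wedge1)/R(\omega)^2\le1$. With probability at least $1-Ce^{-N\eta^2}$, all $\alpha\in\mathbb A$, $h\in\mathcal H$ and $r>0$ satisfy*

$$\bar P\min(1,r/D)\le C\kappa_t(r+\eta), \tag{12}$$

$$\big|(P_N-P)[h(u)\psi(x,X_t^\alpha)]\big|\le C\kappa_t\eta. \tag{13}$$

*Proof.* **1. A Code for All Shells.** For $k\ge0$, take the product over $0\le j<k$ of the codes of Lemma A.3 with radius $2^j$ and level $k-j$. Let $Z_k$ be the output of the factor with $2^j=R(\omega)$, and let $Z_k=0$ if $R(\omega)\ge2^k$. Then $\mathrm{KL}_k\le C2^{k\gamma}$, and for every $\omega$,

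$$E_k:=\frac{|Z_k-X_t^\alpha|}{R(\omega)^2}\quad\text{satisfies}\quad\|E_k\|_{L^2(\rho_k)}\le C_1\ell_k.$$

In this proof, put $H_k=(\eta/\ell_k)^\gamma+\eta^2$. Since $N^{-1}\le\eta^\gamma$, we have $\mathrm{KL}_k+N\eta^2+k\le CNH_k$.

**2. Estimation of Small Balls.** Let $I_k$ be the indicator of the event

$$|x-Z_k|\wedge1\le(1+2C_1)\ell_kR(\omega)^2.$$

The triangle inequality and Chebyshev's inequality for $E_k$ give, for every $\omega$,

$$\tfrac12\mathbf 1_{\{D\le\ell_k\}}\le\mathbb E_{\rho_k}I_k\le C\min\big(1,(\ell_k/D)^2\big)\le C(\ell_k/D)^{7/4}.$$

Apply Lemma A.1(a) to $I_k$ with $\lambda=1/2$ and $z=N\eta^2+k$. With probability at least $1-2e^{-N\eta^2}$, for all $k$ and $\alpha$,

$$P_N\mathbb E_{\rho_k}I_k\le3P\mathbb E_{\rho_k}I_k+CH_k.$$

By (8), it follows that $\bar P(D\le\ell_k)\le C\kappa_t\ell_k^{7/4}+CH_k$.

Set $\ell_*=\eta^{3/5}$. If $\ell_k\ge\ell_*$, then $H_k\le\ell_k^{2\gamma/3}+\ell_k^{10/3}\le2\ell_k^{7/4}$. Rounding up to a dyadic scale shows that $\bar P(D\le\ell)\le C\kappa_t\ell^{7/4}$ for all $\ell\ge\ell_*$. We evaluate this at $\ell_*$ and also integrate it in $\ell$, using $5/3<7/4$:

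$$\bar P(D\le\ell_*)\le C\kappa_t\eta^{21/20},\qquad\bar P\big[D^{-5/3}\mathbf 1_{\{D>\ell_*\}}\big]\le C\kappa_t. \tag{14}$$

Since $D^{-1}\le D^{-5/3}$, these bounds imply (12).

**3. Chaining the Force.** Let $\psi^0$ be one of the $2d$ signed coordinates of $\psi$. Append the $\ell_k$-net of $\mathcal H$ to the $k$-th code, and let $h_k$ be a net element approximating $h$. Set

$$F=h(u)\psi^0(x,X_t^\alpha),\qquad F_k=h_k(u)\psi^0(x,Z_k)\ \ (k\ge1),\qquad F_0=0.$$

These functions are bounded by $M$. By (5) and $D\le1$, we have $\|F_k-F\|_{L^2(\rho)}\le C\ell_k/D$ for all $k\ge0$.

For $|\Delta|\le2M$, the quantity $\lambda^{-1}\chi(\lambda\Delta)$ is bounded both by $2M$ and by $C\min(\lambda^{2/3},\lambda)|\Delta|^{5/3}$. Use the first bound on $\{D\le\ell_*\}$ and the second on its complement. Then (14) gives

$$\lambda_k^{-1}\bar P\,\mathbb E_\rho\chi(\lambda_k\Delta_k)\le C\kappa_t\Big(\eta^{21/20}+\min(\lambda_k^{2/3},\lambda_k)\,\ell_k^{5/3}\Big).$$

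Let $K$ be the least integer with $\ell_K\le\eta$, and choose

$$\lambda_k=\ell_k^{-1}\max\big\{(\eta/\ell_k)^{3\gamma/5},\,\eta\big\}.$$

With this choice,

$$\min(\lambda_k^{2/3},\lambda_k)\,\ell_k^{5/3}+\frac{H_k}{\lambda_k}\le2\eta\,(\eta/\ell_k)^{2\gamma/5-1}+2\eta\,\ell_k^{2/3}.$$

The sum of the right-hand side over $k\le K$ is at most $C\eta$, because $2\gamma/5>1$. Also $K\eta^{21/20}\le C\eta$. The remainder $\bar P\mathbb E_\rho|F_K-F|$ is at most $C\bar P\min(1,\ell_K/D)\le C\kappa_t\eta$ by (12). Lemma A.1(b) with $z=N\eta^2$, applied to each signed coordinate, proves (13). $\square$

### A.4.5 Sampling Errors of Trained Predictors

*Proof of Proposition 3.1.* Put $\eta=\sqrt\varepsilon$. Since $r_N\ge N^{-2/\gamma}$, we have $\eta\ge N^{-1/\gamma}$.

**1. Choice of the Event.** We require the conclusion of Proposition A.5. If $\eta\le1$, we also require the following:

- $\max_iR(\omega_i)\le\sqrt N$;
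- the conclusions of Lemma A.6 hold at every $t\in\{T/N^3,2T/N^3,\dots,T\}$ and every $x$ in a fixed $1/N$-net of $\mathsf B_{\sqrt N}$ with at most $CN^{3d/2}$ points.

These additional requirements fail with probability at most $CNe^{-cN}+CN^{3+3d/2}e^{-N\eta^2}$. Since $N^{1/3}\le N\eta^2\le N$, this is at most $Ce^{-cN\varepsilon}$. The resulting event does not depend on the agent, and the rest of the argument is deterministic.

**2. Comparison of the Drifts.** Fix $\alpha$ and a $\delta$-solution. Write $\bar X_i=X^\alpha(\omega_i)$ and $e(s)=\max_i|X_i(s)-\bar X_i(s)|$. Proposition A.5 gives

$$\mathcal W_2(\tilde\nu_s,\hat\mu_s^\alpha)\le e(s)+\delta+C\eta.$$

In the drift of (3), replace $\alpha(s,\tilde\nu_s)$ by $(b,W)=\alpha(s,\hat\mu_s^\alpha)$. Then replace $Y_i(s)$ by $\bar X_i(s)$ inside $b$ and $W$. Together these changes cost at most $C(e(s)+\delta+\eta)$. With $h=W(u_i,\cdot,\bar X_i(s))\in\mathcal H$, the remaining difference from the drift of $\bar X_i$ is

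$$A_i(s)=\frac1N\sum_jh(u_j)\psi\big(Y_i(s),Y_j(s)\big)-P\big[h(u)\psi(\bar X_i(s),X_s^\alpha)\big].$$

If $\eta>1$, then $|A_i(s)|\le2M\eta$.

If $\eta\le1$, let $t\ge s$ be the next grid time, and let $x$ be a net point within $1/N$ of $\bar X_i(s)$. Take $D$ as in Lemma A.6 for this pair $(t,x)$. By (5) and (6),

$$|\psi(Y_i(s),Y_j(s))-\psi(x,\bar X_j(t))|\le C\min\Big(1,\frac{e(s)+\delta+N^{-1}}{D(\omega_j)}\Big),$$

$$|\psi(\bar X_i(s),X^\alpha_s(\omega))-\psi(x,X^\alpha_t(\omega))|\le C\min\Big(1,\frac{N^{-1}}{D(\omega)}\Big).$$

By (12), $A_i(s)$ therefore differs from $(P_N-P)[h(u)\psi(x,X_t^\alpha)]$ by at most $C\kappa_t(e(s)+\delta+\eta)$. Using (13) and $\kappa_t\le\kappa_s$, we conclude that $|A_i(s)|\le C\kappa_s(e(s)+\delta+\eta)$.

**3. Conclusion.** In both cases,

$$e(t)\le C\int_0^t\kappa_s\big(e(s)+\delta+\eta\big)\,ds.$$

Since $\kappa$ is integrable, Grönwall's inequality gives $\sup_te(t)\le C(\eta+\delta)$. Finally, $\mathcal W_2(\nu_t^N,\hat\mu_t^\alpha)\le e(t)+\mathcal W_2(\bar\nu_t^\alpha,\hat\mu_t^\alpha)$, which proves (4). $\square$

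### A.4.6 Lower Bounds

*Proof of Proposition 3.2.* By (8) and the entropy inequality, every agent and every Borel set $E$ satisfy

$$\mu_t^\alpha(E)\log\frac1{\mu_t^0(E)}\le C+\log2.$$

Hence there is $c_0>0$ such that $\mu_t^0(E)\le c_0$ implies $\mu_t^\alpha(E)\le1/2$. For $t\ge T/2$, the conditional density of the state given the label under $\mu_t^0$ is bounded by $C$.

**1. Arbitrary Agents.** The states within distance $r$ of the support of $\nu$ have $\mu_T^0$-measure at most $CNr^d$. Take $r=cN^{-1/d}$ with $c$ small. At least half of $\hat\mu_T^\alpha$ must then be transported a distance of at least $r$, so $\mathcal W_2^2(\nu,\hat\mu_T^\alpha)\ge r^2/2$.

**2. Label-aware Agents.** Given the inputs, define

$$q_t(u,x)=1\wedge\min_i\big|\big(u-u_i,\ x-y_i-w_i(t)\big)\big|.$$

Let $\alpha^\pm$ have drift $\pm q_t\mathbf e_1$ and graphon $W=0$. Both agents are admissible for $\mathcal F_1$. Their drifts vanish along the paths $X_i=y_i+w_i$, so these paths form an exact solution for both.

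For $t\ge T/2$ and $r<1$, the bound on the label density gives $\mu_t^0(q_t\le r)\le CNr^{d+1}$. With $r=cN^{-1/(d+1)}$, it follows that $\int q_t\,d\mu_t^{\alpha^\pm}\ge r/2$. The first coordinates of the means of $\hat\mu_T^{\alpha^+}$ and $\hat\mu_T^{\alpha^-}$ therefore differ by

$$\int_0^T\!\!\int q_t\,d\big(\mu_t^{\alpha^+}+\mu_t^{\alpha^-}\big)\,dt\ge\frac{Tr}2.$$

One of these two laws is at $\mathcal W_2$-distance at least $Tr/4$ from the common empirical measure $\nu_T^N$.

**3. Tails.** In the two-point example, $\mathcal W_2^2(\nu_0^N,\hat\mu_0)=|S_N/N-1/2|$ with $S_N\sim\mathrm{Bin}(N,1/2)$. The claim is the standard lower bound for the symmetric binomial tail. In the Gaussian example, comparing the first coordinates of the means gives $\mathcal W_2^2(\nu_0^N,\hat\mu_0)\ge\zeta^2/N$, where $\zeta$ is standard normal. The claim follows from $\mathbb P[\zeta^2\ge N\varepsilon]\ge ce^{-N\varepsilon}$. $\square$
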